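\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Agreeing on a Polyak--\L{}ojasiewicz Minimizer over Unsafe Multiagent Systems: Landscape, Round Complexity, and Privacy Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Polyak--\L{}ojasiewicz (P-\L) condition often replaces strong convexity in Byzantine-resilient decentralized optimization. This paper shows that the replacement has a communication cost, even with unlimited local computation and unlimited message length. Consider $m$ agents, at most $b\ge1$ of them faulty, that must approximately agree on an $\eps$-minimizer of a P-\L{} objective with condition number $\kappa$ and initial gap $\Delta$. Let $\Lambda_0=\Theta(\kappa\log(\Delta/\eps))$. For deterministic protocols on a complete network, the optimal number of rounds is $\Theta(1+\Lambda_0/\log(m/b))$ in the asynchronous model and $\Theta(\min\{b,1+\Lambda_0/\log(\Lambda_0m/b)\})$ in the synchronous model. This holds for $m\ge24b$, for $\kappa$ and $\Delta/\eps$ above an absolute constant, in dimension $\Omega(\Lambda_0^2)$, and for gradient heterogeneity in an explicit range that reaches exponentially small values. At such values, strongly convex problems need no communication. When $b\ge3\Lambda_0\sqrt m$, the lower bounds also cover randomized protocols facing an adaptive omniscient adversary. The main ingredient is a P-\L{} function whose minimizers form a helix with $(\Delta/\eps)^{\Omega(\kappa)}$ turns per period. The asynchronous rate is attained by local gradient steps followed by self-centered clipping with a fixed threshold. Gaussian masking makes this algorithm differentially private, at a cost in attainable accuracy but not in rounds.
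\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{ecentralized} optimization asks two things of a multiagent system (MAS). Every reliable agent should obtain a nearly optimal model, and these models should nearly coincide. Under strong convexity, accurate models are automatically close to the unique minimizer. The Polyak--\L{}ojasiewicz (P-\L) condition keeps the linear convergence of gradient descent \cite{Karimi}, but it permits a curved set of minimizers, so the agents must also decide where on that set to meet. This paper determines the cost of that decision when agents can lie or messages can be late.

\begin{table*}[t]
\centering
\caption{Lower bounds for P-\L{} optimization, with $\Lambda_0=\Theta(\kappa\log(\Delta/\eps))$.}
\label{tab}
\begin{tabular}{llll}
\toprule
References & Faults & Methods covered & Lower bound\\
\midrule
\cite{Hu} & Byzantine, synchronous & one algorithm & none\\
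\cite{Yue} & none & first-order oracle methods & $\Omega(\Lambda_0)$ gradient queries\\
\cite{Bai} & none & linear-span methods & $\Omega(\Lambda_0/\sqrt{\text{spectral gap}})$ rounds\\
\textbf{This paper} & Byzantine, synchronous & all deterministic protocols & $\Omega(\min\{b,\Lambda_0/\log(\Lambda_0m/b)\})$ rounds\\
\textbf{This paper} & delays, asynchronous & all deterministic protocols & $\Omega(\Lambda_0/\log(m/b))$ rounds\\
\midrule
\multicolumn{4}{c}{Theorem \ref{T2} gives the hypotheses and the randomized case. Corollary \ref{C1} gives the range in which both bounds are tight.}\\
\bottomrule
\end{tabular}
\end{table*}

\subsection{Literature Review}
Hu et al.\ \cite{Hu} combined Gaussian gradient masking with the self-centered clipping (SCC) of He et al.\ \cite{He}. They bounded the consensus error and the optimal gap of the resulting synchronous algorithm under the P-\L{} condition, and left asynchronous updates for future work. Allouah et al.\ \cite{Allouah} studied the accuracy limits of private and robust learning with a server. Gaucher et al.\ \cite{Gaucher} studied the breakdown point of robust gossip. In asynchronous systems, El-Mhamdi et al.\ \cite{Jungle} related nonconvex learning to averaging agreement. Attiya and Schiller \cite{AS} showed that strongly convex optimization survives network partitions, whereas some nonconvex problems need a majority.

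The published lower bounds under the P-\L{} condition that we know of restrict access to the objective. Yue et al.\ \cite{Yue} proved that $\Omega(\kappa\log(1/\eps))$ gradient queries are necessary, and Masiha et al.\ \cite{Masiha} treated stochastic oracles and other exponents. Bai et al.\ \cite{Bai} obtained a communication bound for methods whose iterates lie in the span of observed gradients. These results do not constrain agents that can exchange descriptions of their objectives. Boumal et al.\ \cite{Boumal} showed that the minimizers of a $C^\infty$ P-\L{} function on $\R^n$ form a contractible manifold. That description is topological and does not measure how tightly the set can be folded.

In distributed computing, the round complexity of approximate agreement on the real line is well understood \cite{Dolev,Fekete,BDH}. Agreement on graphs and complexes has also been studied \cite{Rybicki}. These problems have a validity condition that ties the output to the inputs. Optimization has no such condition, since any common near-minimizer is acceptable.

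\subsection{Motivation and Challenge}
We ask whether the P-\L{} condition can replace strong convexity in an unsafe MAS for free. There is reason to hope so. With similar objectives, each agent can reach a near-minimizer alone, and approximate agreement converges geometrically at a rate that does not involve $\kappa$.

A negative answer faces two obstacles. First, it needs a P-\L{} function whose near-minimizers are exponentially far apart along the sublevel set. Folding a valley tends to create nearly stationary points between the folds, and the P-\L{} condition forbids them. Second, a long valley is harmless if the agents can meet at a point of it fixed in advance. Every rule for choosing a meeting point must be excluded.

\subsection{Statement of Contribution}
\begin{enumerate}
\item For large $\kappa$ and $\Delta/\eps$, we construct a circle of P-\L{} functions in dimension $O(\Lambda_0^2)$ that differ only by linear terms. Any closed chain of near-minimizers that follows the circle in short steps has $2^{\Omega(\Lambda_0)}$ links (Theorem \ref{T1}).
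\item We deduce the round lower bounds in Table \ref{tab} for $m>3b$ (Theorem \ref{T2}). They hold on every topology, without oracle or bandwidth restrictions, and for exponentially small heterogeneity. They cover randomized protocols against an adaptive omniscient adversary when $b\ge3\Lambda_0\sqrt m$. Under any weaker \L{}ojasiewicz exponent, the deterministic asynchronous bound becomes polynomial in $1/\eps$ (Corollary \ref{C2}).
\item On complete networks with $m\ge24b$ and small enough heterogeneity, we match both bounds up to absolute constants (Corollary \ref{C1}). The asynchronous algorithm sends one vector per round, needs no knowledge of which agents are Byzantine, and admits end-to-end differential privacy (Theorems \ref{T3} and \ref{T5}).
\end{enumerate}

\subsection{Organization}
Section \ref{S2} defines the model and the problem. Section \ref{S3} gives the algorithms, and Section \ref{S4} states the results. Section \ref{S5} concludes, and the Appendix contains the proofs. All results are worst-case statements, and no experiments are reported.

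\section{Preliminaries}\label{S2}
\subsection{Basic Notation}
The norm $\|\cdot\|$ is Euclidean, $\log$ has base two, and $(t)_+:=\max\{t,0\}$. We identify $\mathbb C$ with $\R^2$. We write $\T:=\R/2\pi\mathbb Z$, and $|t|_\T$ is the distance from $t$ to $2\pi\mathbb Z$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $c,C$ denote positive absolute constants that may change between occurrences.

\subsection{System Model and Adversary Definition}
There are $m$ agents and an integer fault bound $1\le b<m/3$. Put $\alpha:=b/m$. Every pair of agents shares an authenticated link. Lower bounds for this complete network apply to all sparser ones.

Agent $i$ knows its entire objective $f_i:\R^n\to\R$. A protocol runs for $K\ge1$ rounds. In each round, every agent draws a fresh independent coin in $[0,1]$, sends an arbitrary message to each agent, and receives messages. After round $K$ it draws a last coin and outputs $x_i\in\R^n$. Local computation is only required to be measurable. A deterministic protocol ignores its coins.

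The adversary is \emph{omniscient} and \emph{adaptive}. It sees all objectives and all coins drawn so far, including those of the current round, but no future coins. It may make up to $b$ agents Byzantine in total, at any time, and it controls their subsequent messages. The set of agents that are never corrupted is $\cR$. We consider two timing models.
\begin{enumerate}
\item \emph{Synchronous:} every message between reliable agents arrives in the round in which it is sent.
\item \emph{Asynchronous:} as in the round-based protocols of \cite{Dolev,Jungle}, an agent cannot wait for more than $m-b$ messages. In each round, the adversary may withhold from each agent the messages of up to $b$ other agents. Late messages are discarded, but their content may be sent again.
\end{enumerate}

\subsection{Problem Formulation}
The reliable agents aim to solve
\begin{equation*}
\textbf{P1}:\quad\min_{x\in\R^n}f(x):=\frac1{|\cR|}\sum_{i\in\cR}f_i(x).
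\end{equation*}
The positive parameters below are public, and $\kappa:=L/\nu\ge1$.
\begin{assumption}[Smoothness and initial gap]\label{A1}
Each $f_i$, $i\in\cR$, is $L$-smooth, and $f(0)-f^*\le\Delta$, where $f^*:=\inf f$.
\end{assumption}
\begin{assumption}[Heterogeneity]\label{A2}
For all $x$ and $i\in\cR$, $\|\nabla f_i(x)-\nabla f(x)\|\le\zeta$.
\end{assumption}
\begin{assumption}[P-\L{} condition]\label{A3}
For all $x$, $\frac12\|\nabla f(x)\|^2\ge\nu(f(x)-f^*)$.
\end{assumption}
\begin{remark}
These are the assumptions that \cite{Hu} places on the objectives, without sampling noise. Giving the agents exact access to their objectives only strengthens a lower bound.
\end{remark}

\subsection{Problem Reformulation}
For $0<\eps\le\Delta$, we require both utility and consensus:
\begin{equation*}
\textbf{P2}:\quad f(x_i)-f^*\le\eps,\quad L\|x_i-x_j\|^2\le\eps,\quad\forall i,j\in\cR.
\end{equation*}
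A deterministic protocol \emph{solves} \textbf{P2} if this holds for all objectives and adversaries under which Assumptions \ref{A1}--\ref{A3} are satisfied. A randomized protocol must achieve it with probability at least $2/3$ in each such case.

\section{Algorithm Development}\label{S3}
Algorithm \ref{alg} uses the masking of \cite{Hu}, the clipping of \cite{He}, and $H$ local steps per round as in \cite{Stich}. Here $\mathrm{Clip}(v,\tau):=v\min\{1,\tau/\|v\|\}$. The thresholds analyzed in \cite{Hu,He} depend on the identities of the Byzantine neighbors, whereas $\tau$ below is a public constant.

\begin{algorithm}[h]
\small
\KwIn{$K$, $H$, threshold $\tau$, noise level $\varpi\ge0$.}
$x_{i,0}=0$\;
\For{$k=0,\dots,K-1$}{
$\tilde x_i\gets x_{i,k}$\;
Repeat $H$ times: $\tilde x_i\gets\tilde x_i-(\nabla f_i(\tilde x_i)+\tilde n)/L$, with fresh $\tilde n\sim N(0,\varpi^2\mathbf I)$\;
Send $\tilde x_i$ to all agents, and let $\mathcal N_{i,k}$ be the senders heard in this round\;
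$x_{i,k+1}=\tilde x_i+\frac1m\sum_{j\in\mathcal N_{i,k}}\mathrm{Clip}(\tilde x_j-\tilde x_i,\tau)$\;}
\KwOut{$x_{i,K}$.}
\caption{Masked local SCC at agent $i$.}\label{alg}
\end{algorithm}

A synchronous system can be faster, because inconsistent senders can be exposed. Algorithm \ref{alg2} transmits whole objectives and is not private. Its purpose is to show that the synchronous lower bound is sharp. It uses two known deterministic synchronous primitives for $m>3b$.
\begin{enumerate}
\item \emph{Gradecast} \cite{FM} takes three rounds and gives each agent a value and a grade. If the sender is reliable, all reliable agents obtain its value with grade 2. If any reliable agent obtains a value with grade 2, all reliable agents obtain that value.
\item \emph{Agreement on inputs in $\{0,1\}$} returns numbers in the convex hull of the reliable inputs. The reliable outputs can be made equal in $b+1$ rounds \cite{PSL}, or equal within $(b/(k(m-2b)))^k$ in $3k$ rounds \cite{BDH}.
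\end{enumerate}

\begin{algorithm}[h]
\small
\KwIn{$K_0:=\lceil\kappa\ln(2\Delta/\eps)\rceil$.}
Gradecast $f_i$, and let $f_j$ be the value obtained from agent $j$\;
Vote 1 for $j$ if the grade is 2, $f_j$ is $L$-smooth, and $\sup_x\|\nabla f_j(x)-\nabla f_i(x)\|\le2\zeta$, and vote 0 otherwise\;
For all $j$ in parallel, agree on the votes within $2^{-K_0}$ to obtain weights $c_{ij}$\;
From $0$, take $K_0$ gradient steps of size $1/L$ on $\sum_jc_{ij}f_j/\sum_jc_{ij}$\;
\KwOut{the last iterate.}
\caption{Agreement on weights at agent $i$.}\label{alg2}
\end{algorithm}

\section{Theoretical Analysis}\label{S4}
\subsection{Sketch of the Proof}
The lower bound has three parts.
\begin{enumerate}
\item We build a function whose minimizers form a periodic helix with $2^\Lambda$ turns per period. A linear term, indexed by a point $s$ of the unit circle, slides the helix along its axis. One revolution of $s$ slides it by one period.
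\item A minimizer carried along with the helix ends one period from where it began. To return to its starting point through near-minimizers, it must travel through all the turns.
\item A $K$-round protocol produces such a closed route with only exponentially many steps in $K$, because agents that cannot distinguish two executions give the same output in both.
\end{enumerate}

The first two parts contain the main new ideas. The construction borrows frequency doubling from Nesterov's Chebyshev--Rosenbrock valley \cite{Jarre}, level-by-level activation from \cite{Carmon}, geometric level weights from \cite{Yue}, and sampled Fourier features from \cite{RR}. We remove the stationary points between folds by posing the objective on a convex set of moments of probability laws, and then taking a Moreau envelope.

The third part adapts the chain arguments of \cite{FL,Fekete}. For randomized protocols it uses Marton's coupling \cite{Marton} as an online attack, in the spirit of \cite{BJBO,EMM}.

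\subsection{Landscape Analysis}
Let $\mathcal S:=\{s\in\mathbb C:1/2\le|s|\le1\}$.
\begin{theorem}[Helical landscape]\label{T1}
There are absolute constants $L_1,C_1\ge1$ and $\eps_0>0$ with the following property. Take integers $\Lambda,Q\ge1$, put $U:=\Lambda+2Q$, and take weights $1=w_0\ge\dots\ge w_U>0$. Put $W:=\sum_jw_j$ and $\eps_*:=\eps_0Qw_U$. Then there exist $n\le C_1U^2$, an $L_1$-smooth $F:\R^n\to\R$, and a real-linear map $\ell:\mathbb C\to\R^n$ such that the functions $F_s:=F-\langle\ell(s),\cdot\rangle$, $s\in\mathcal S$, satisfy the following.

i) $F_s$ attains its minimum $F_s^*$, and $F_s(0)-F_s^*\le C_1W$.

ii) For every $x$, with $v:=C_1\|\nabla F_s(x)\|^2$,
\begin{equation}\label{eq:dom}
F_s(x)-F_s^*\le v+2\sum_{j:\,w_j\le v}w_j.
\end{equation}

iii) Let $(x_l,s_l)\in\R^n\times\mathcal S$, $l=0,\dots,M$, satisfy $x_M=x_0$,
\[
F_{s_l}(x_l)-F_{s_l}^*\le\eps_*,\qquad\|x_l-x_{l-1}\|^2\le\eps_*.
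\]
Suppose that the $s_l$ have arguments $\sigma_l\in\R$ with $|\sigma_l-\sigma_{l-1}|\le1$ and $\sigma_M=\sigma_0+2\pi$. Then $M\ge2^\Lambda$.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{P1}.\end{IEEEproof}
\begin{remark}
For $w_j=2^{-j/Q}$, inequality \eqref{eq:dom} is the P-\L{} condition with condition number $O(Q)$. Each halving of $\eps_*$ then multiplies the bound on $M$ by $2^Q$.
\end{remark}

\subsection{Consensus Analysis}
\begin{theorem}[Round lower bounds]\label{T2}
There are absolute constants $c,C$ with the following property. Let $\kappa\ge C$, $\Delta\ge C\eps$,
\[
\Lambda_0:=\lfloor c\kappa\log(\Delta/\eps)\rfloor,
\]
and $n\ge C\Lambda_0^2$. Let $1\le\Lambda\le\Lambda_0$ be an integer with $\zeta^2\ge2^{-\Lambda}L\Delta$. Suppose that a $K$-round protocol solves \textbf{P2}, and that either it is deterministic or $\Lambda\le b/(3\sqrt m)$. Then, in the asynchronous model,
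\begin{equation}\label{eq:async}
K\ge\frac{\Lambda}{2\log(3m/b)}-2,
\end{equation}
and, in the synchronous model,
\begin{equation}\label{eq:sync}
K\ge\min\Big\{\frac b2,\ \frac{\Lambda}{2\log(9\Lambda m/b)}-2\Big\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix \ref{P2}.\end{IEEEproof}
\begin{remark}
In the hard instances, every objective is one public function plus a linear term, so the private data of an agent are two real numbers. For deterministic protocols, \eqref{eq:async} uses only delays and no Byzantine agent.
\end{remark}

Logarithmic dependence on $1/\eps$ is lost as soon as the exponent in Assumption \ref{A3} is weakened.
\begin{corollary}[Weaker exponents]\label{C2}
Fix $\gamma\in(0,2)$ and $r>0$. There are $L,\Delta,C_\gamma,c_\gamma>0$ with the following property. Replace Assumption \ref{A3} by
\[
f-f^*\le C_\gamma(\|\nabla f\|^2+\|\nabla f\|^\gamma).
\]
For small enough $\eps$, $\zeta\ge\eps^r$, and large enough $n$, every deterministic asynchronous protocol solving \textbf{P2} has
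\[
K\ge c_\gamma\,\eps^{-(2-\gamma)/\gamma}/\log(3m/b)-2.
\]
\end{corollary}
\begin{IEEEproof}See Appendix \ref{PC2}.\end{IEEEproof}

\subsection{Convergence Analysis}
\begin{theorem}[Asynchronous upper bound]\label{T3}
Suppose that Assumptions \ref{A1}--\ref{A3} hold. Let $H\ge1$ be an integer with $12\cdot2^H\alpha\le1$, and let $\beta\in(0,1)$. Set
\begin{gather*}
K=\Big\lceil\frac\kappa H\ln\frac{2\Delta}\eps\Big\rceil,\quad
\chi=\sqrt n+\sqrt{2\ln\frac{(m+1)KH}\beta},\\
\xi=\zeta+\varpi\chi,\qquad\tau=2^{H+2}\xi/L.
\end{gather*}
Suppose that either $\nu\eps\ge4^{H+2}\xi^2$, or $H=1$ and
\begin{equation}\label{eq:floor}
\nu\eps\ge74^2\big(\alpha\zeta+(\alpha+m^{-1/2})\varpi\chi\big)^2.
\end{equation}
Then, in both timing models, the outputs of Algorithm \ref{alg} satisfy \textbf{P2} with probability at least $1-\beta$, and surely if $\varpi=0$.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{P3}.\end{IEEEproof}

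\begin{theorem}[Synchronous upper bound]\label{T4}
If $m\ge24b$ and $\nu\eps\ge16\alpha^2\zeta^2$, then Algorithm \ref{alg2} solves \textbf{P2} in $O(\min\{b,1+K_0/\log(K_0m/b)\})$ synchronous rounds.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{P4}.\end{IEEEproof}

\begin{corollary}[Optimal number of rounds]\label{C1}
Let $\kappa,\Delta,n,\Lambda_0$ be as in Theorem \ref{T2}, let $m\ge24b$, and let
\[
2^{-\Lambda_0}L\Delta\le\zeta^2\le\alpha^2\nu\eps.
\]
The least number of rounds of a deterministic protocol solving \textbf{P2} is
\begin{align*}
&\Theta\Big(1+\frac{\kappa\log(\Delta/\eps)}{\log(m/b)}\Big)&&\text{(asynchronous)},\\
&\Theta\Big(\min\Big\{b,\,1+\frac{\kappa\log(\Delta/\eps)}{\log(\Lambda_0m/b)}\Big\}\Big)&&\text{(synchronous)}.
\end{align*}
\end{corollary}
\begin{IEEEproof}
Combine Theorem \ref{T2} for $\Lambda=\Lambda_0$ with Theorem \ref{T4}, and with Theorem \ref{T3} for $\varpi=0$ and $H=\lfloor\log(m/(12b))\rfloor$. For this $H$ we have $4^{H+2}\le\alpha^{-2}$.
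\end{IEEEproof}

\begin{remark}[A trilemma]\label{R:tri}
The cost arises only when nonconvexity, faults, and consensus are all present. Let $\zeta^2\le\nu\eps/(8\kappa)$, which Theorem \ref{T2} allows with $\Lambda=\Lambda_0$ once $\kappa$ is large.
\begin{enumerate}
\item Without faults or delays, one exchange of objectives suffices.
\item Without the consensus requirement, no communication is needed. By \eqref{eq:desc} below, local gradient descent reaches $f(x_i)-f^*\le\zeta^2/\nu\le\eps$.
\item If $f$ is $\nu$-strongly convex, these same local outputs satisfy $L\|x_i-x_j\|^2\le8L\zeta^2/\nu^2\le\eps$, so again no communication is needed.
\end{enumerate}
With all three present and $\Lambda_0\ge b\log m$, the synchronous problem takes $\Omega(b)$ deterministic rounds, as exact Byzantine agreement does \cite{FL}.
\end{remark}

\subsection{Privacy Analysis}
Call $f_i$ and $f_i'$ adjacent if $\sup_x\|\nabla f_i(x)-\nabla f_i'(x)\|\le\Delta_g$. Privacy is meaningful only against parties that do not already see the state of agent $i$. We therefore consider any coalition of eavesdroppers, other agents, and the scheduler, assuming that everything outside agent $i$ depends on it only through its messages.
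\begin{theorem}[End-to-end privacy]\label{T5}
Let $\varpi>0$ and $\rho:=KH\Delta_g^2/(2\varpi^2)$. In Algorithm \ref{alg}, the view of such a coalition, together with $x_{i,K}$, is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differentially private with respect to $f_i$ for every $\delta\in(0,1)$.
\end{theorem}
\begin{IEEEproof}
The view is a post-processing of $KH$ adaptively chosen Gaussian mechanisms of sensitivity $\Delta_g$. By \cite{BS}, each satisfies zero-concentrated differential privacy with parameter $\Delta_g^2/(2\varpi^2)$, these parameters add under adaptive composition, and total parameter $\rho$ implies the stated guarantee.
\end{IEEEproof}
\begin{remark}
In Theorem \ref{T3}, $\varpi$ restricts the attainable $\eps$ but does not enter $K$. Suppose that $\alpha\le1/24$ is fixed, \eqref{eq:floor} holds with $\beta=1/3$, and Theorem \ref{T2} applies to randomized protocols with $\Lambda=\Lambda_0$. Then the private algorithm with $H=1$ has the optimal order of asynchronous rounds among all protocols, private or not.
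\end{remark}

\section{Conclusion}\label{S5}
In the range of Corollary \ref{C1}, deterministic agreement on a P-\L{} minimizer takes as many rounds as agreement on a real number to $\Theta(\kappa\log(\Delta/\eps))$ bits. With a constant fault fraction in an asynchronous system, communicating after every gradient step is therefore optimal in order. The absolute constants in the lower bounds are large and have not been optimized. The upper bounds use a complete network and exact local gradients, unlike those of \cite{Hu}. The optimal rates in fixed dimension, on sparse networks, and for randomized protocols with $b\ll\Lambda_0\sqrt m$ are not determined here.

\section{Appendix}
\subsection{Proof of Theorem \ref{T1}}\label{P1}
\subsubsection{One curve for each scale}
\begin{lemma}\label{L1}
For every $j\ge0$ there is a smooth map $\phi_j$ from $\T$ to the unit sphere of $\R^{O(j+1)}$ such that $\|\phi_j'\|\le2^j$, $\|\phi_j''\|\le4^j$, and
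\begin{equation}\label{eq:sep}
\|\phi_j(\theta)-\phi_j(\theta')\|\ge\tfrac15\min\{1,2^j|\theta-\theta'|_\T\}.
\end{equation}
One may take $\phi_0(\theta)=e^{\ii\theta}$.
\end{lemma}
\begin{IEEEproof}
The case $j=0$ is immediate. Let $j\ge1$ and let $\omega$ be uniform on $\{1,\dots,2^j\}$. For $t\in[3\pi2^{-j-1},\pi]$,
\[
\E\cos\omega t\le\frac1{2^j\sin(t/2)}\le\frac\pi{2^jt}\le\frac23.
\]
Take a $2^{-j}/9$-net of this interval with at most $30\cdot2^j$ points. By Hoeffding's inequality and a union bound, there are $N=O(j)$ frequencies $\omega_1,\dots,\omega_N$ with $\frac1N\sum_l\cos\omega_lt\le7/9$ on the net. This average is $2^j$-Lipschitz, so it is at most $8/9$ on the interval. Define
\[
\phi_j(\theta):=\Big(\frac{e^{\ii2^j\theta}}{\sqrt2},\frac{e^{\ii\omega_1\theta}}{\sqrt{2N}},\dots,\frac{e^{\ii\omega_N\theta}}{\sqrt{2N}}\Big).
\]
The derivative bounds are clear. Put $t=|\theta-\theta'|_\T$. If $t$ lies in the interval, the last $N$ entries give squared distance at least $1/9$. Otherwise the first entry gives distance $\sqrt2\sin(2^jt/2)\ge2^jt/5$, since $\sin a\ge0.3a$ on $[0,3\pi/4]$.
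\end{IEEEproof}

\subsubsection{A common center for all coarse scales}
A \emph{law} $\mu$ is a finitely supported distribution of a phase and a depth, $(\theta,D)\in\T\times\{0,\dots,U+1\}$. Its moments are
\[
p_j:=\mu(D\ge j),\quad u_j:=\E[\mathbf 1_{D\ge j}\phi_j(\theta)],\quad q_j:=\|u_j\|^2.
\]
With $(\theta',D')$ an independent copy,
\begin{equation}\label{eq:var}
p_j^2-q_j=\tfrac12\E\big[\mathbf 1_{D,D'\ge j}\|\phi_j(\theta)-\phi_j(\theta')\|^2\big].
\end{equation}
Fix $\delta_0:=10^{-6}$.
\begin{lemma}\label{L2}
If $q_J\ge1-\delta_0$, there is $\theta^*\in\T$ such that, for all $j\le J$ and $r\in\{p_j,1\}$,
\begin{equation}\label{eq:center}
\|r\phi_j(\theta^*)-u_j\|^2\le(r^2-q_j)/2.
\end{equation}
\end{lemma}
\begin{IEEEproof}
We have $p_J\ge\sqrt{q_J}\ge1-\delta_0$. By \eqref{eq:var}, some $\theta_0$ satisfies
\[
\E[\mathbf 1_{D\ge J}\|\phi_J(\theta)-\phi_J(\theta_0)\|^2]\le2\delta_0/p_J\le3\delta_0.
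\]
Let $\mathcal A:=\{D\ge J,\ |\theta-\theta_0|_\T\le2^{-J}/10\}$. By \eqref{eq:sep} and Markov's inequality, $\mu(\mathcal A^c)\le\delta_0+7500\delta_0\le0.01$. On $\mathcal A$, regard $\theta$ as a real number near $\theta_0$. Let $\theta^*$ and $V\le4^{-J}/100$ be its conditional mean and variance.

Fix $j\le J$. Given $\{D\ge j\}\supseteq\mathcal A$, the vector $\phi_j(\theta)$ has mean $\bar u=u_j/p_j$ and total variance $v=1-q_j/p_j^2$. Let $u_{\mathcal A}$ and $v_{\mathcal A}$ be its mean and total variance given $\mathcal A$. Then $v_{\mathcal A}\le v/0.99$. Cauchy--Schwarz on the complement of $\mathcal A$ gives
\[
\|u_{\mathcal A}-\bar u\|\le0.1\sqrt v/0.99.
\]
Applying \eqref{eq:sep} to two independent samples from $\mathcal A$ gives $v_{\mathcal A}\ge4^jV/25$. Taylor's formula at $\theta^*$ and $4^jV\le1/100$ then give
\[
\|u_{\mathcal A}-\phi_j(\theta^*)\|\le4^jV/2\le\sqrt{v_{\mathcal A}}/4.
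\]
Hence $\|\bar u-\phi_j(\theta^*)\|\le\sqrt v/2$, that is,
\[
\|p_j\phi_j(\theta^*)-u_j\|^2\le(p_j^2-q_j)/4.
\]
This covers $r=p_j$. For $r=1$, the left side of \eqref{eq:center} is at most $2(1-p_j)^2+(p_j^2-q_j)/2$. This is at most $(1-q_j)/2$ because $1-p_j\le\delta_0$.
\end{IEEEproof}

\subsubsection{The level energies}
Define
\begin{align*}
\psi(q)&:=\frac q{20}+\frac{19}{20}\Big(\frac{(q-1+\delta_0)_+}{\delta_0}\Big)^2,\\
e_j&:=(1-p_{j+1})+2p_{j+1}(1-\psi(q_j)),\quad0\le j\le U.
\end{align*}
The function $\psi$ is convex with Lipschitz derivative, $\psi(0)=0$, and $\psi(1)=1$. On $[0,1]$ we have $1/20\le\psi'\le2/\delta_0$. Thus $1-q\le1-\psi(q)\le2(1-q)/\delta_0$. It follows that $e_j\le2$ and
\begin{align}
e_j&\ge\max\{1-p_{j+1},\,1-q_j\},\label{eq:elow}\\
e_j&\le(1-p_{j+1})+(4/\delta_0)p_{j+1}(1-q_j).\label{eq:eup}
\end{align}
A dot denotes the derivative at $\lambda=0$ along a segment toward a stated target, here $(1-\lambda)\mu+\lambda\mu'$. Then
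\begin{equation}\label{eq:gain}
G_j:=-\dot e_j=(2\psi(q_j)-1)\dot p_{j+1}+2p_{j+1}\psi'(q_j)\dot q_j.
\end{equation}
For every target, $|\dot q_j|\le4$, $|G_j|\le C_2:=1+16/\delta_0$, and
\[
d_j:=\|\dot u_j\|^2+\dot p_{j+1}^2\le5.
\]

\begin{lemma}\label{L3}
Suppose $\psi(q_0)\ge3/4$. Let $I\ge1$ be the first level with $\psi(q_I)<3/4$, or $I=U+1$ if there is none. Let $J\le U$ be the last level with $q_J\ge1-\delta_0$, and take $\theta^*$ from Lemma \ref{L2}. Put $S:=\sum_{j<I}w_je_j$.

i) If $I\le U$, then $w_{I-1}\le CS$.

ii) There is a target law with constant phase $\theta^*$ for which $\Gamma:=\sum_jw_jG_j$ satisfies $S\le C\Gamma$ and $\sum_jw_jd_j\le C\Gamma$.
\end{lemma}
\begin{IEEEproof}
i) By Lemma \ref{L1},
\begin{align*}
\|\phi_I(\theta)-\phi_I(\theta')\|&\le\min\{2,2^I|\theta-\theta'|_\T\}\\
&\le10\|\phi_{I-1}(\theta)-\phi_{I-1}(\theta')\|.
\end{align*}
So \eqref{eq:var} gives $p_I^2-q_I\le100(1-q_{I-1})$. Since $\psi(q_I)<3/4$, inequality \eqref{eq:elow} yields
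\[
\delta_0/8\le1-q_I\le2(1-p_I)+100(1-q_{I-1})\le102e_{I-1}.
\]
Hence $S\ge w_{I-1}e_{I-1}\ge cw_{I-1}$.

ii) Note that $J\ge I-1$. Give the target the depth distribution $\mu'(D\ge j)=r_j$, where
\[
r_j:=\begin{cases}1,&j\le I,\\p_j,&I<j\le J+1,\\0,&j>J+1.\end{cases}
\]
This sequence is nonincreasing, so the law exists. We have $\dot p_j=r_j-p_j$ and $\dot u_j=r_j\phi_j(\theta^*)-u_j$. For $j\le J$, Lemma \ref{L2} gives
\begin{equation}\label{eq:qdot}
\dot q_j=r_j^2-q_j-\|\dot u_j\|^2\ge(r_j^2-q_j)/2\ge\|\dot u_j\|^2.
\end{equation}
We apply \eqref{eq:gain} in three ranges.

\emph{Levels $j<I$.} Here $r_j=r_{j+1}=1$ and $\psi(q_j)\ge3/4$. By \eqref{eq:qdot} and \eqref{eq:eup},
\[
G_j\ge\tfrac12(1-p_{j+1})+\tfrac1{20}p_{j+1}(1-q_j)\ge\tfrac{\delta_0}{80}e_j.
\]
Also $d_j\le2e_j$, by \eqref{eq:qdot} and \eqref{eq:elow}.

\emph{Levels $I\le j\le J$.} Here $\dot p_{j+1}=0$, so $G_j\ge p_{j+1}d_j/10\ge0$. If $j<J$, then $p_{j+1}\ge p_J\ge1/2$, and hence $d_j\le20G_j$.

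\emph{Levels $j>J$.} Here $\psi(q_j)\le1/20$, $\psi'(q_j)=1/20$, and $\dot p_{j+1}=-p_{j+1}$. Since $\dot q_j\ge-4$, we get $G_j\ge p_{j+1}/2$. If $j>J+1$, then
\[
d_j=q_j+p_{j+1}^2\le2p_j\le4G_{j-1},
\]
and $w_j\le w_{j-1}$.

Thus every $G_j$ is nonnegative and $S\le C\Gamma$. The sum of the terms $w_jd_j$ bounded above is at most $C\Gamma$. The remaining terms have $j\in\{J,J+1\}$ and $I\le j\le U$. If there are any, they total at most $10w_{I-1}\le CS$ by i).
\end{IEEEproof}

\subsubsection{Coupling the phase to an axis}
For $y\in\R$, complex $z,u$ in the closed unit disc, and $s\in\mathcal S$, define
\begin{gather*}
h:=1-\re(uze^{-\ii y}),\qquad h_s:=|s|-\re(\bar sz),\\
T:=h+4h_s\in[0,10].
\end{gather*}
\begin{lemma}\label{L4}
There are absolute constants $T_0\in(0,\delta_0/16]$ and $\gamma_0>0$ with the following properties.

i) Suppose $T\le T_0$ and $|e^{\ii\theta^*}-u|^2\le(1-|u|^2)/2$. Let $t\in[-\pi,\pi]$ equal $\theta^*+\arg s-y$ modulo $2\pi$. When $(y,z,u)$ moves toward $(y+t,s/|s|,e^{\ii\theta^*})$,
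\[
-\dot T\ge T/4,\qquad t^2+|\dot z|^2+|\dot u|^2\le CT.
\]

ii) If $T\ge T_0$, there is a target $(y,z',u')$ with $|z'|=|u'|=1$ for which $-\dot T\ge\gamma_0$.
\end{lemma}
\begin{IEEEproof}
i) Put $a:=1-ue^{-\ii\theta^*}$ and $a':=1-z\bar s/|s|$. Then $h_s=|s|\re a'$ and $h=1-\re Z$, where $Z:=(1-a)(1-a')e^{\ii t}$. The segment multiplies $(a,a',t)$ by $1-\lambda$.

Since $1-|u|^2\le2h$, the hypothesis gives $|a|^2\le h$ and
\[
2\re a=1-|u|^2+|a|^2\le3h.
\]
Since $|z|,|Z|\le1$, we also have $|a'|^2\le2\re a'\le4h_s$ and $|1-Z|^2\le2h$. Therefore $|1-e^{\ii t}|\le\sqrt{2h}+|a|+|a'|$, and $t^2+|a|^2+|a'|^2\le CT$.

Expand $h=h^{(1)}+h^{(2)}+O(T^{3/2})$ into its linear and quadratic parts in $(a,a',t)$. The linear part is $h^{(1)}=\re a+\re a'\le3h/2+2h_s$. Hence
\begin{align*}
-\dot h&=h^{(1)}+2h^{(2)}+O(T^{3/2})\\
&=2h-h^{(1)}+O(T^{3/2})\ge h/2-2h_s-CT^{3/2}.
\end{align*}
As $-\dot h_s=h_s$, we obtain $-\dot T\ge T/2-CT^{3/2}$. Choose $T_0$ small enough.

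ii) The function $T$ is affine in $u$ and in $z$ separately. Let $u'$ minimize it over the disc with $z$ fixed, and let $z'$ minimize it with $u$ fixed. Both can be taken on the unit circle. Then $-\dot T$ is the sum of the two resulting decreases. This sum is a nonnegative continuous function of $(y,z,u,s)$.

Suppose that it vanishes. Put $\eta:=4s+\bar ue^{\ii y}$, so that $|\eta|\ge1$. Optimality of $z$ gives $z=\eta/|\eta|$. Optimality of $u$ then gives $uze^{-\ii y}=1$, so $\bar ue^{\ii y}=z$. Thus $4s=(|\eta|-1)z$, which forces $z=s/|s|$ and $T=0$.

With $y$ taken modulo $2\pi$, the set $\{T\ge T_0\}$ is compact. The sum therefore has a positive minimum $\gamma_0$ on it.
\end{IEEEproof}

\subsubsection{The function, and property i)}
Put $A:=(1+2C_2/\gamma_0)W$. Let $P\subset\R^n$ consist of all vectors
\[
X=\big(\sqrt A\,y,\sqrt A\,z,\sqrt A\,u_0,(\sqrt{w_j}\,u_j,\sqrt{w_j}\,p_{j+1})_{j=0}^U\big)
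\]
with $y\in\R$, $|z|\le1$, and $(u_j,p_j)$ the moments of some law. The moment vectors form the convex hull of a compact set, so $P$ is closed and convex. Lemma \ref{L1} gives $n=O(U^2)$.

Define $E(X):=Ah+\sum_jw_je_j$, where $h$ is read from the first three blocks with $u=u_0$, and $e_j$ from its own block. The summands use disjoint coordinates, and each block is scaled by the square root of its weight. So $\nabla E$ is $L_0$-Lipschitz on $P$ for an absolute constant $L_0\ge1$. Set
\[
F(x):=\min_{X\in P}\{E(X)+L_0\|x-X\|^2\}.
\]
The minimand is $L_0$-strongly convex on $P$ and has a unique minimizer $X(x)$. Adding the optimality conditions at $x$ and $x'$ gives $\|X(x)-X(x')\|\le2\|x-x'\|$. Danskin's theorem gives $\nabla F(x)=2L_0(x-X(x))$. Thus $F$ is $L_1$-smooth with $L_1:=6L_0$.

Define $\ell$ by $\langle\ell(s),X\rangle:=4A\re(\bar sz)$, and put
\[
E_s(X):=E(X)-\langle\ell(s),X\rangle+4A|s|=AT+\sum_jw_je_j.
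\]
On $P$ we have $0\le E_s\le12A$. Moreover, $E_s=0$ when $\mu$ is a point mass at $(\theta,U+1)$, $z=s/|s|$, and $y=\theta+\arg s$. These points form the helix.

Completing the square shows that, up to an additive constant, $F_s(x)$ equals
\begin{equation}\label{eq:sq}
\min_{X\in P}\Big\{E_s(X)+\frac{\|2L_0(x-X)-\ell(s)\|^2}{4L_0}\Big\}.
\end{equation}
This expression is nonnegative and vanishes for some $x$. Hence, with $g:=\nabla F_s(x)$,
\begin{equation}\label{eq:gap}
F_s(x)-F_s^*=E_s(X(x))+\|g\|^2/(4L_0).
\end{equation}
Taking $x=0$ and any $X\in P$ with $y=0$ in \eqref{eq:sq} gives $F_s(0)-F_s^*\le CA$. This proves i).

\subsubsection{Property ii)}
For each $x$, fix a law representing $X=X(x)$, independently of $s$. The optimality condition for $X$ says that, for every target $X'\in P$,
\begin{equation}\label{eq:vi}
-\dot E_s=\langle\nabla E_s(X),X-X'\rangle\le\|g\|\,\|X'-X\|.
\end{equation}

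Suppose first that $T\ge T_0$. Use the target of Lemma \ref{L4}-ii), realizing $u'$ by a point mass of depth zero. Then $-\dot E_s\ge A\gamma_0-C_2W\ge A\gamma_0/2$ and $\|X'-X\|^2\le13A$. By \eqref{eq:vi}, $E_s\le12A\le C\|g\|^2$.

Suppose next that $T<T_0$. Then $1-q_0\le2h\le\delta_0/8$, so $\psi(q_0)\ge3/4$. Use the target law of Lemma \ref{L3}, together with the targets for $y$ and $z$ from Lemma \ref{L4}-i). The hypothesis of the latter is \eqref{eq:center} for $j=0$. The two lemmas are compatible, since both move $u_0$ toward $e^{\ii\theta^*}$. They give
\[
-\dot E_s\ge AT/4+\Gamma,\qquad\|X'-X\|^2\le C(AT+\Gamma).
\]
By \eqref{eq:vi}, $AT+\Gamma\le C\|g\|^2$, and hence $AT+S\le C\|g\|^2$. By Lemma \ref{L3}-i), every level $j\ge I$ has $w_j\le C\|g\|^2$. Finally,
\[
E_s\le AT+S+2\sum_{j\ge I}w_j.
\]
In both cases, \eqref{eq:gap} yields \eqref{eq:dom}.

\subsubsection{Property iii)}
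Choose $\eps_0<T_0$ small. Let $F_s(x)-F_s^*\le\eps_*$, so that $E_s(X(x))\le\eps_0Qw_U$. Let $y(x)$ be the variable $y$ at $X(x)$. Let $\Theta(x)$ be a fixed choice of the center $\theta^*$ at the last level $J$ with $q_J\ge1-\delta_0$. Neither depends on $s$.

One of the last $Q$ levels has $e_j\le\eps_0\le\delta_0$. By \eqref{eq:elow}, $J$ exists and $J>\Lambda+Q$. Since $A\ge Qw_U$, we also have $T\le\eps_0$. For small $\eps_0$, Lemma \ref{L4}-i) gives
\begin{equation}\label{eq:align}
|y(x)-\Theta(x)-\arg s|_\T\le1/10.
\end{equation}

Let $x'$ be another such point, possibly for a different $s$, with $\|x-x'\|^2\le\eps_*$. Mark its quantities by primes. Then $\|X-X'\|^2\le4\eps_*$, so $|y-y'|\le2\sqrt{\eps_0}\le1/10$, and
\[
\sum_{j=\Lambda+1}^{\Lambda+Q}w_j\big(e_j+e_j'+\|u_j-u_j'\|^2\big)\le6\eps_0Qw_U.
\]
For some $j$ in this range the bracket is at most $6\eps_0$. By \eqref{eq:center} and \eqref{eq:elow}, $\|\phi_j(\Theta)-u_j\|^2\le e_j$, and likewise at $x'$. Hence
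\[
\|\phi_j(\Theta)-\phi_j(\Theta')\|^2\le18\eps_0<1/25,
\]
and \eqref{eq:sep} gives $|\Theta-\Theta'|_\T\le2^{-\Lambda}$.

Along the chain in iii), choose real representatives $\Theta_l$ of $\Theta(x_l)$ with $|\Theta_l-\Theta_{l-1}|\le2^{-\Lambda}$. By \eqref{eq:align}, each number $y(x_l)-\Theta_l-\sigma_l$ is within $1/10$ of a multiple of $2\pi$. Consecutive numbers differ by less than 2, so the multiple never changes. Since $y(x_M)=y(x_0)$ and $\sigma_M-\sigma_0=2\pi$,
\[
M2^{-\Lambda}\ge|\Theta_M-\Theta_0|\ge2\pi-1/5.
\]
This proves iii).\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{T2}}\label{P2}
\subsubsection{The objectives}
Apply Theorem \ref{T1} with $Q:=\lfloor\kappa/(10C_1L_1)\rfloor$ and $w_j:=2^{-j/Q}$. Then $W\le2Q$ and $\sum_{j:w_j\le v}w_j\le2Qv$. Put
\[
\lambda:=\frac\Delta{2C_1Q},\qquad f^s(x):=\lambda F_s\Big(\sqrt{L/(\lambda L_1)}\,x\Big).
\]
Each $f^s$ is $L$-smooth and has initial gap at most $\Delta$. Its gap at any point is at most $5QC_1L_1\|\nabla f^s\|^2/L\le\|\nabla f^s\|^2/(2\nu)$.

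The inequality $\eps/\lambda\le\eps_*$ is equivalent to
\[
\Lambda\le Q\log\frac{\eps_0\Delta}{8C_1\eps},
\]
which holds for suitable $c,C$. After rescaling, the two tolerances in \textbf{P2} therefore imply those in Theorem \ref{T1}-iii). The dimension is $O(\Lambda_0^2)$, and the objectives ignore any further coordinates.

Smoothness gives $\|\nabla f^s(0)\|\le\sqrt{2L\Delta}$. Applying this to $s$ and $-s$ on the unit circle, and using the linearity of $\ell$, gives
\[
\|\nabla f^s-\nabla f^{s'}\|\le\sqrt{2L\Delta}\,|s-s'|.
\]
Let $N:=\lceil13\cdot2^{\Lambda/2}\rceil$ and $s^{(a)}:=e^{2\pi\ii a/N}$. Call the segment $[s^{(a)},s^{(a+1)}]\subset\mathcal S$ \emph{chord $a$}. Suppose that each agent has the objective $f^s$ for an endpoint $s$ of this chord, called its input. Then, for every choice of $\cR$, the reliable average is $f^s$ for some $s$ in the chord, and the heterogeneity is at most $2\pi\sqrt{2L\Delta}/N\le\zeta$. So Assumptions \ref{A1}--\ref{A3} hold.

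\subsubsection{A closed chain of executions}
In the asynchronous model put $b':=b$. In the synchronous model we may assume $K\le b/2$, and we put $b':=\lfloor b/(2K)\rfloor$. Partition the agents into $g:=\lceil m/b'\rceil\ge4$ groups $\mathcal G_1,\dots,\mathcal G_g$ of size at most $b'$.

A $k$-round \emph{script} specifies the inputs and a rule for withholding or altering messages during $k$ rounds. The rule may use the coins drawn so far. Every agent keeps the state that the protocol computes from its input, coins, and received messages. Agents whose outgoing messages may be altered are \emph{liars}. Two scripts are \emph{adjacent} if there is a group outside which all states coincide for every value of the coins.

For $k=0$, start with all inputs equal to $s^{(0)}$. Change them to $s^{(1)}$ one group at a time, then to $s^{(2)}$, and so on up to $s^{(N)}=s^{(0)}$. This is a closed chain with $Ng$ links. Label each script by the index of its chord, so that the labels rise from $0$ to $N$ in steps of at most one.

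To add a round, consider adjacent scripts $\Sigma,\Sigma'$ that differ on the group $\mathcal G$.

\emph{Asynchronous model.} For $0\le l\le g$, let $\Sigma^l$ be $\Sigma$ followed by a round in which the messages from $\mathcal G$ to $(\mathcal G_1\cup\dots\cup\mathcal G_l)\setminus\mathcal G$ are withheld. Define $\Sigma'^l$ likewise. Replace the link by
\[
\Sigma^0,\dots,\Sigma^g,\Sigma'^g,\dots,\Sigma'^0.
\]
Increasing $l-1$ to $l$ affects only $\mathcal G_l$. The middle pair differs only on $\mathcal G$, since no other agent hears from $\mathcal G$.

\emph{Synchronous model.} Let $\Sigma^l$ be $\Sigma$ followed by a round in which $\mathcal G_1\cup\dots\cup\mathcal G_l$ receives from $\mathcal G$ the messages that $\mathcal G$ would send after $\Sigma'$ with the same coins. Let $\Sigma'^0$ be $\Sigma'$ followed by an undisturbed round. Replace the link by
\[
\Sigma^0,\dots,\Sigma^g,\Sigma'^0.
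\]
In the last pair, each agent outside $\mathcal G$ has the same previous state and receives the same messages. Each new script has at most $b'$ more liars than its parent.

In both models, the endpoints append an undisturbed round, so the pieces join into a closed chain. New scripts inherit the inputs and label of their parent. After $K$ rounds we have a chain $\Sigma_0,\dots,\Sigma_M=\Sigma_0$ with
\[
M\le\bar M:=Ng(2g+1)^K,
\]
and each script has at most $b/2$ liars.

\subsubsection{The chain must be long}
Suppose, for a contradiction, that $\bar M<2^\Lambda$. Say that a script \emph{succeeds} on given coins if some $m-b$ agents have outputs satisfying the inequalities of \textbf{P2} for some $f^s$ with $s$ in its chord. We claim that all scripts succeed on some common value of the coins. For a deterministic protocol this follows from correctness.

For a randomized protocol, suppose that some script fails on an event $\mathcal F$ with $\mathbb P(\mathcal F)\ge2^{-\Lambda}$. The assumption on $\bar M$ gives $K+1\le\Lambda$, so there are at most $m\Lambda$ coins. Order them by time, and let $\mathbb Q:=\mathbb P(\cdot\mid\mathcal F)$. Then $\mathrm{KL}(\mathbb Q\|\mathbb P)\le\Lambda\ln2$.

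The adversary plays the script and processes the coins in order. On seeing a coin, it uses a maximal coupling to produce an effective coin with the conditional law under $\mathbb Q$, given the earlier effective coins. If the two coins differ, it corrupts their owner and runs that agent according to the script with the effective coin. The effective coins have joint law $\mathbb Q$, so they lie in $\mathcal F$ almost surely.

The expected number of replacements is the sum of the expected conditional total variation distances. By Pinsker's inequality, Cauchy--Schwarz, and the chain rule for KL divergence, it is at most
\[
\sqrt{m\Lambda\cdot\mathrm{KL}(\mathbb Q\|\mathbb P)/2}\le0.6\Lambda\sqrt m\le b/5.
\]
The adversary stops tampering if more than $b/2$ replacements are needed, which has probability at most $2/5$. Otherwise at most $b$ agents are corrupted, and the reliable agents give the outputs of a failing script. So \textbf{P2} is violated with probability at least $3/5$, which is impossible. Hence each of the $M<2^\Lambda$ scripts fails with probability below $2^{-\Lambda}$, and a union bound proves the claim.

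Fix such coins and a successful set of $m-b$ agents for each script, using the same set for $\Sigma_0$ and $\Sigma_M$. Since $m>3b$, some agent lies in the successful sets of both $\Sigma_{l-1}$ and $\Sigma_l$ and outside the group on which they differ. It has the same output $x_l$ in both scripts. Put $x_0:=x_M$.

The points $x_{l-1}$ and $x_l$ are successful outputs of $\Sigma_{l-1}$, so $L\|x_l-x_{l-1}\|^2\le\eps$. Each $x_l$ is $\eps$-optimal for some $f^{s_l}$ with $s_l$ in the chord of $\Sigma_l$, and we take $s_0=s_M$. The labels provide arguments with $|\sigma_l-\sigma_{l-1}|\le4\pi/N\le1$ and $\sigma_M=\sigma_0+2\pi$. Theorem \ref{T1}-iii) gives $M\ge2^\Lambda$, a contradiction.

Therefore $\bar M\ge2^\Lambda$. Since $N\le14\cdot2^{\Lambda/2}$ and $14g\le(2g+1)^2$,
\[
(K+2)\log(2g+1)\ge\Lambda/2.
\]
In the asynchronous model $2g+1\le3m/b$, which gives \eqref{eq:async}. In the synchronous model $b'\ge b/(4K)$, so $2g+1\le9Km/b$. This gives \eqref{eq:sync} if $K\le\Lambda$, and \eqref{eq:sync} is trivial otherwise.\hfill$\blacksquare$

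\subsection{Proof of Corollary \ref{C2}}\label{PC2}
Apply Theorem \ref{T1} with $Q=\Lambda$ and $w_j=(j+1)^{-a}$, where $a:=2/(2-\gamma)>1$. Comparison with an integral gives $W\le C_\gamma'$ and $\sum_{j:w_j\le v}w_j\le C_\gamma'v^{\gamma/2}$, with $C_\gamma'$ depending only on $\gamma$. So the functions $F_s$ satisfy the stated inequality and Assumption \ref{A1}, with $L=L_1$ and $\Delta=C_1C_\gamma'$.

We have $\eps_*=\eps_0\Lambda(3\Lambda+1)^{-a}$ and $a-1=\gamma/(2-\gamma)$. Hence $\eps_*\ge\eps$ for an integer $\Lambda$ of order $\eps^{-(2-\gamma)/\gamma}$. For small $\eps$, this $\Lambda$ satisfies $2^{-\Lambda}L\Delta\le\eps^{2r}\le\zeta^2$. The proof of \eqref{eq:async} now applies with $f^s=F_s$.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{T3}}\label{P3}
The map $\Phi(x):=x-\nabla f(x)/L$ is 2-Lipschitz. Completing the square in the descent lemma and using Assumption \ref{A3} gives, for all $x,x'$,
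\begin{equation}\label{eq:desc}
f(x')-f^*\le\Big(1-\frac1\kappa\Big)(f(x)-f^*)+\frac L2\|x'-\Phi(x)\|^2.
\end{equation}

Draw the noise vectors of all $m$ agents in advance. By Gaussian concentration, the following event has probability at least $1-\beta$: every noise vector has norm at most $\varpi\chi$, and at every step their sum over all agents has norm at most $\sqrt m\,\varpi\chi$. This event does not depend on $\cR$, and we work on it.

Let $\bar x_0:=0$, and let $\bar x_{k+1}$ be the mean of the reliable vectors $\tilde x_i$ sent in round $k$. We show by induction that
\begin{equation}\label{eq:inv}
\|x_{i,k}-\bar x_k\|\le3\alpha\tau\le\xi/L,\qquad i\in\cR.
\end{equation}
Each masked local step differs from $\Phi$ by at most $\xi/L$. So \eqref{eq:inv} implies
\[
\|\tilde x_i-\Phi^H(\bar x_k)\|\le(2^{H+1}-1)\xi/L\le\tau/2.
\]
Thus no reliable message is clipped, and
\begin{align*}
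x_{i,k+1}-\bar x_{k+1}={}&\Big(1-\frac{|\cR|}m\Big)(\tilde x_i-\bar x_{k+1})\\
&-\frac1m\sum_{j\in\cR\setminus\mathcal N_{i,k}}(\tilde x_j-\tilde x_i)\\
&+\frac1m\sum_{j\in\mathcal N_{i,k}\setminus\cR}\mathrm{Clip}(\tilde x_j-\tilde x_i,\tau).
\end{align*}
Each of the three terms has norm at most $\alpha\tau$, which closes the induction.

Consequently, $\bar x_{k+1}$ and all reliable $x_{i,k+1}$ lie within $\omega:=\tau$ of $\Phi^H(\bar x_k)$. For $H=1$ another radius is available. The maps $x\mapsto x-\nabla f_i(x)/L$ are 2-Lipschitz and average to $\Phi$. The reliable average of the noise has norm at most $(\sqrt m+b)\varpi\chi/(m-b)$. So we may take
\[
\omega:=9\alpha\tau+2(\alpha+m^{-1/2})\varpi\chi/L.
\]
Each of the two hypotheses gives $L^2\omega^2\le\nu\eps$ for the corresponding $\omega$. Iterating \eqref{eq:desc} yields
\[
f(x_{i,K})-f^*\le e^{-KH/\kappa}\Delta+\kappa L\omega^2/2\le\eps.
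\]
Finally, $L\|x_{i,K}-x_{j,K}\|^2\le L(6\alpha\tau)^2\le L\omega^2\le\eps$.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{T4}}\label{P4}
All reliable agents vote 1 for every $j\in\cR$, so $c_{ij}=1$ for $i,j\in\cR$. Suppose that $c_{ij}>0$ for a reliable $i$ and a Byzantine $j$. Then some reliable agent voted 1 for $j$. Hence all reliable agents hold the same $L$-smooth $f_j$, and $\|\nabla f_j-\nabla f\|\le3\zeta$ everywhere.

The gradient field $v_i$ used by agent $i$ is therefore $L$-Lipschitz, and
\[
v_i-\nabla f=\frac{\sum_{j\notin\cR}c_{ij}(\nabla f_j-\nabla f)}{\sum_jc_{ij}}.
\]
The numerator has norm at most $3b\zeta$, and the denominator is at least $m-b$. Between two reliable agents they change by at most $3b\zeta2^{-K_0}$ and $b2^{-K_0}$, respectively. As $m\ge24b$,
\[
\|v_i-\nabla f\|\le4\alpha\zeta,\qquad\|v_i-v_{i'}\|\le4\alpha\zeta2^{-K_0}.
\]
By \eqref{eq:desc}, each output has gap at most $\eps/2+8\alpha^2\zeta^2/\nu\le\eps$. Each step at most doubles the distance between two agents and adds $4\alpha\zeta2^{-K_0}/L$. Hence $L\|x_i-x_{i'}\|^2\le16\alpha^2\zeta^2/L\le\eps$.

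Agreement within $2^{-K_0}$ takes at most $\min\{b+1,3k\}$ rounds if $k\log(km/(2b))\ge K_0$. This holds for some $k=O(1+K_0/\log(K_0m/b))$. Gradecast adds three rounds.\hfill$\blacksquare$

\end{document}
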